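\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}[lemma]{Problem}
\newcommand{\rats}{\mathbb{Q}}

\title{Cyber attacks one leaf at a time: a short proof for the\\
rooted-subtree problem with few distinct costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the layered-security model of Agnarsson, Greenlaw, and Kantabutra,
an attacker with a budget seeks a rooted subtree of maximum prize in a
tree with $n$ edges. They showed that if the edge costs take at most
$d$ positive rational values, then an optimal attack can be found in
$O(m^{2d}n)$ time, where $m\leq n$ depends on the costs and the budget.
We give a short, self-contained proof. First, a single rule for
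attaching a leaf shows that the attacks are the paths through an
acyclic network with $2n+1$ arcs. Second, one merge of sorted lists
per arc finds a best path within the budget. The argument needs no
decomposition or depth-first numbering of the tree, and it gives the
better bound $O(m^dn)$. It also yields their theorems on constant
positive costs, on non-negative integer costs, and on approximation
with non-negative costs and a slightly enlarged budget. The resulting
algorithm is a list version of a known one for the tree knapsack
problem; our contribution is the proof.
\end{abstract}

{\bf Keywords:} layered security, weighted rooted trees, tree
knapsack, acyclic network, polynomial time.

\section{Introduction}
\label{sec:introduction}

A system built on defense-in-depth keeps its assets behind nested
barriers. An intruder pays for each barrier that is broken, and can
reach an inner barrier only through the outer ones. To judge such a
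system, one would like to know the most that an intruder can gain on a
given budget.

Agnarsson, Greenlaw, and Kantabutra~\cite{AGK} posed this question on
a rooted tree with costs on the edges and prizes on the vertices. They
observed that it is NP-hard, and they proved four algorithmic theorems.
The last and most involved of these~\cite[Theorem~6.5]{AGK}, which we
regard as the main one, gives a polynomial-time algorithm when the
costs take a fixed number $d$ of positive rational values. Its proof
embeds the tree in the plane and repeatedly splits off a leftmost
branch. Each piece receives an array indexed by $d$-tuples of edge
counts, and two arrays are combined by trying every way to write a
tuple as a sum of two others.

In operations research the question is called the {\em tree knapsack
problem}. For $n$ edges, non-negative integer costs, and budget $B$, it
was solved in $O(Bn)$ time by the left-right method of Johnson and
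Niemi~\cite{JN}, who also gave approximation schemes, and by the
depth-first method of Cho and Shaw~\cite{CS}. Kumabe, Maehara, and
Sin'ya~\cite{KMS} recast both methods as a recursion that hands a table
from each child to the next. The shortest version that we know is
folklore. One numbers the vertices in preorder, shows that each vertex
and its descendants form an interval, and defines a subproblem on the
forest induced by each final segment. One then checks that a solution
either takes the first vertex of the segment or skips its interval.

The tools that we use also have a history. Nishino et
al.~\cite{NYHMN} optimized over subtrees by representing them as paths
in a decision diagram. Dynamic programming for paths under a budget
goes back to Joksch~\cite{Joksch}, and lists of cost--prize pairs go
back to Nemhauser and Ullmann~\cite{NU}. Bounding the possibilities by
the number of edges of each cost is the idea of~\cite{AGK}.

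What we add is the leaf-by-leaf argument of Lemma~\ref{lmm:network},
which we have not seen used for this problem. The tree algorithms above
rest on a left-to-right order and on a family of partial trees or
forests, for which a recursion must be verified. We need neither. The
tree enters our proof through one induction step, and that step
involves only a leaf and its parent. Compared with~\cite{AGK}, this
removes the decomposition, the three lemmas on optimal subtrees, the
multi-dimensional arrays, and their convolutions. Compared with the
folklore argument, it removes the preorder, the interval property, and
the subproblems on forests. The second saving is the smaller one, and
it concerns the proof only: combined with the same lists and the same
count, the folklore recursion would reach the same running times.

Section~\ref{sec:model} recalls the model. In Section~\ref{sec:paths}
we turn attacks into paths and obtain one bound for all non-negative
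costs. Section~\ref{sec:integer} applies it to constant costs, integer
costs, and approximation. Section~\ref{sec:rational}, which does not
depend on Section~\ref{sec:integer}, deduces the main theorem.
Table~\ref{tab:summary} collects the bounds, and
Section~\ref{sec:summary} closes with two questions.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
{\bf Penetration costs} & {\bf Time in~\cite{AGK}} & {\bf Time here}\\
\hline
constant $c>0$, with $m=\lfloor B/c\rfloor\geq1$ & $O(m^2n)$ & $O(mn)$\\
non-negative integers, with $B\geq1$ & $O(B^2n)$ & $O(Bn)$\\
non-negative, spending up to $(1+\epsilon)B$ & $O(n^3/\epsilon^2)$ & $O(n^2/\epsilon)$\\
at most $d$ positive rational values & $O(m^{2d}n)$ & $O(m^dn)$\\
\hline
\end{tabular}
\end{center}
\caption{Running times. In the third row $0<\epsilon\leq1$, and in the
fourth row $m$ is as in Definition~\ref{def:m}. The first three bounds
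in the last column are known from, or follow directly
from,~\cite{JN,CS}.}
\label{tab:summary}
\end{table}

\section{Model for Layered-Security Systems}
\label{sec:model}

We use the weighted-tree form of the model in~\cite{AGK}.

\begin{definition}
A {\em cyber-security model (CSM)} $M=(T,c,p,B,G)$ consists of a tree
$T$ with root $r$ and $n\geq1$ edges, penetration costs
$c:E(T)\to\rats$, prizes $p:V(T)\to\rats$, a rational budget $B>0$, and
a rational threshold $G>0$. An {\em attack} is a subtree $T'$ of $T$
containing $r$. Its cost $c(T')$ is the sum of its edge costs, and its
prize $p(T')$ is the sum of its vertex prizes. It is {\em valid} if
$c(T')\leq B$.
\end{definition}

\begin{problem}
{\sc Given:} A CSM $M$. The {\em game-over attack strategy} problems
are as follows.
\begin{itemize}
\item {\sc GOAS-DP:} Decide whether some valid attack has prize at
least $G$.
\item {\sc GOAS-OP:} Find a valid attack of maximum prize.
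\end{itemize}
\end{problem}

{\sc Remarks:} (i) A solution to the second problem settles the first
with one comparison. (ii) On a star these are the two forms of the
$0/1$-{\sc Knapsack Problem}, so in general they are NP-complete and
NP-hard, respectively~\cite[Observation~3.1]{AGK}. (iii) Prizes may
have either sign throughout. (iv) As in~\cite{AGK}, an arithmetic
operation or comparison counts as one step.

\section{Cyber Attacks as Paths in a Network}
\label{sec:paths}

A {\em network} is an acyclic directed graph, with parallel arcs
allowed, that has two distinguished nodes $s$ and $t$. We speak of
nodes and arcs in a network, and of vertices and edges in a tree.

\begin{lemma}
\label{lmm:network}
In $O(n)$ time one can build a network with one arc labeled by each
vertex of $T$, and $n$ further unlabeled arcs, such that the label sets
of the $s$--$t$ paths are exactly the vertex sets of the attacks.
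\end{lemma}

\begin{proof}
Start with the tree $\{r\}$ and the network $s\xrightarrow{\ r\ }t$,
and grow $T$ one leaf at a time. When a leaf $v$ is attached to $u$,
take a new node $z$ and replace
\[
x\xrightarrow{\ \ u\ \ }y
\qquad\mbox{by}\qquad
x\xrightarrow{\ \ u\ \ }z\overset{v}{\rightrightarrows}y,
\]
where one of the two parallel arcs is labeled $v$ and the other is
unlabeled. This takes constant time and creates no cycle. An $s$--$t$
path that avoids $u$ is unchanged, and one that contains $u$ becomes
two, one with $v$ and one without. Exactly the same happens to the
attacks.
\end{proof}

Now assume that the costs are non-negative, and let
\[
S=\Bigl\{\,\sum_{e\in F}c(e) : F\subseteq E(T)\Bigr\}\cap[0,B].
\]
Give the arc labeled $u$ the prize $p(u)$ and the cost of the edge from
$u$ to its parent, or cost $0$ if $u=r$. Give unlabeled arcs cost and
prize $0$. By Lemma~\ref{lmm:network}, we must find an $s$--$t$ path of
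maximum prize among those of cost at most $B$.

For each node $y$, let $L(y)$ be the list of pairs $(a,q)$, sorted by
$a$, where $a\leq B$ is the cost of some $s$--$y$ path and $q$ is the
largest prize of an $s$--$y$ path of cost $a$. A path repeats no label,
so $a\in S$. The list $L(s)$ consists of $(0,0)$. For $y\neq s$, the
$s$--$y$ paths are exactly the $s$--$x$ paths followed by an arc
$x\to y$, and appending an arc never lowers the cost. Hence we obtain
$L(y)$ from the empty list by doing the following for each arc
$x\to y$:
\begin{quote}
Add the cost and prize of the arc to every pair in a copy of $L(x)$,
drop the pairs of cost above $B$, and merge the rest into the list,
keeping the larger prize when two costs are equal.
\end{quote}
Each list involved is sorted and has distinct costs from $S$, so this
step takes $O(|S|)$ time. Treating the nodes in topological order, we
perform it once for each of the $2n+1$ arcs. The largest prize in
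$L(t)$ is the optimum. If every pair records the arc and the pair from
which it came, then tracing back gives an optimal attack. This proves
the following.

\begin{theorem}
\label{thm:general}
For a CSM with non-negative costs, the {\sc GOAS-OP} can be solved in
$O(|S|\,n)$ time.
\end{theorem}

{\sc Remarks:} (i) The set $S$ appears only in the analysis and is
never computed. (ii) Subdividing and doubling an arc are the usual
operations that generate series-parallel networks. If one orders
siblings from the last attached to the first, then the two arcs leaving
a node $z$ are the ``take'' and ``skip'' moves of the folklore
recursion. The proof makes no use of this fact.

\section{Cyber Attacks with Constant or Integer Costs and an
Approximation Scheme}
\label{sec:integer}

\subsection{Constant and Integer Costs}

If every edge has the same cost $c>0$, then
$S\subseteq\{0,c,\ldots,\lfloor B/c\rfloor c\}$. If the costs are
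non-negative integers, then $S\subseteq\{0,1,\ldots,\lfloor B\rfloor\}$.
So Theorem~\ref{thm:general} gives the following, which
contains~\cite[Theorems~4.2 and~5.2]{AGK}.

\begin{corollary}
\label{cor:integer}
The {\sc GOAS-OP} can be solved in $O((\lfloor B/c\rfloor+1)n)$ time if
all costs equal a constant $c>0$, and in $O((B+1)n)$ time if all costs
are non-negative integers.
\end{corollary}

\subsection{Approximation Scheme}

Here we use the standard rounding argument, as in~\cite{IK}
and~\cite[Theorem~5.4]{AGK}. Let the costs be non-negative, let
$\epsilon>0$ be rational, and put $\delta=\epsilon B/n$. Use
Corollary~\ref{cor:integer} to find an optimal attack $T'$ for the
integer costs $\hat c(e)=\lfloor c(e)/\delta\rfloor$ and the budget
$B/\delta=n/\epsilon$. Every attack that was valid remains valid after
this change, so $p(T')$ is at least the original optimum. Moreover,
\[
c(T')\leq\delta\,(\hat c(T')+n)\leq B+\delta n=(1+\epsilon)B.
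\]
We have thus shown the following.

\begin{corollary}
For a CSM with non-negative costs and a rational $\epsilon>0$, one can
find in $O(n+n^2/\epsilon)$ time an attack of cost at most
$(1+\epsilon)B$ whose prize is at least that of every valid attack.
\end{corollary}

\section{Cyber Attacks with Few Rational Penetration Costs}
\label{sec:rational}

We come to the main theorem. Suppose that every cost is one of the
distinct positive rationals $c_1,\ldots,c_d$, and that $n_i$ edges have
cost $c_i$. The following parameter is the one
in~\cite[Definition~6.1]{AGK}.

\begin{definition}
\label{def:m}
Put $B'=B+c_1+\cdots+c_d$, $\ m_i=\min(\lceil B'/c_i\rceil,n_i)$, and
$m=m_1+\cdots+m_d$. Thus $1\leq m\leq n$.
\end{definition}

Each member of $S$ has the form $k_1c_1+\cdots+k_dc_d$ with integers
$0\leq k_i\leq\min(B/c_i,n_i)\leq m_i$. Therefore
\begin{equation}
\label{eqn:count}
|S|\leq\prod_{i=1}^d(m_i+1)\leq2m^d.
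\end{equation}
For the last inequality, note that if two of the $m_i$ are positive,
then every factor is at most $m$, and otherwise the product is $m+1$.
Inserting (\ref{eqn:count}) into Theorem~\ref{thm:general} completes
the proof of the following.

\begin{theorem}
\label{thm:main}
For a CSM whose costs take at most $d$ distinct positive rational
values, with $m$ as in Definition~\ref{def:m}, the {\sc GOAS-OP} can be
solved in $O(m^dn)$ time, and in particular in $O(m^{2d}n)$ time. The
implied constant does not depend on $d$.
\end{theorem}

{\sc Remark:} Positivity is also assumed, tacitly,
in~\cite[Theorem~6.5]{AGK}. A zero cost leaves $m$ undefined, and the
costs $\pm1$ with $B=1$ give $m=0$.

Polynomial time itself does not depend on the signs. In
Section~\ref{sec:paths} non-negativity served only to justify dropping
pairs early. For arbitrary signs, keep the pairs of all costs and
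impose the budget only on $L(t)$. Each list then has at most
$\prod_i(n_i+1)\leq2n^d$ pairs, as in (\ref{eqn:count}). Every cost or
prize computed is a sum of at most $n+1$ input numbers, and so has
polynomial bit length. We obtain the following.

\begin{corollary}
For a CSM whose costs take at most $d$ distinct rational values of any
sign, the {\sc GOAS-OP} can be solved in $O(n^{d+1})$ time. For each
fixed $d$, the corresponding {\sc GOAS-DP} is in P.
\end{corollary}

\section{Summary and Conclusions}
\label{sec:summary}

Attaching a leaf changes the attacks on a tree in the same way that
inserting two parallel arcs changes the paths through a network. From
this we obtained one algorithm for all non-negative costs, and the four
algorithmic theorems of~\cite{AGK} followed by counting the amounts
that an attacker can spend. Two questions suggest themselves.
\begin{enumerate}
\item How far can the exponent $d$ in Theorem~\ref{thm:main} be
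lowered?
\item Real systems may offer several routes to a target. Which access
structures other than trees can be grown by local rules like that of
Lemma~\ref{lmm:network}, so that their attacks are the paths of a small
network?
\end{enumerate}

\end{document}
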